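\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{A short convergence proof for distributed optimization with nonconvex
velocity constraints, nonuniform position constraints and nonuniform stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of two theorems of Lin, Ren, Yang and Gui on
double-integrator agents that minimize a sum of convex functions under
nonconvex velocity constraints and nonuniform stepsizes, without and with
nonuniform convex position constraints. By dilating each position constraint
set about its agent, one step of either algorithm is written in terms of
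three convex combinations and a gradient term. Consensus is then obtained by
following one extreme point of a ball backward in time, and optimality is
obtained from a sum of squared distances. The same argument covers both
theorems and uses neither products of stochastic matrices nor a rate of
consensus. It also shows that the intersection of the position constraint
sets need not have an interior point.
\end{abstract}

\section{Introduction}
In distributed optimization, a group of agents seeks a common minimizer of a
sum of private objective functions by exchanging states with neighbors. For
single-integrator agents the theory is well developed. Articles
\cite{nop,lrs} analyzed projection algorithms with convex constraints over
switching graphs, and article \cite{wr} considered stepsizes that are not
square summable. Articles \cite{lrf,unb} let each agent generate its stepsize
from its own state.

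Double-integrator agents with nonconvex velocity constraints are harder to
treat, because the constraints rescale the inputs of different agents by
different factors. Article \cite{lrg} solved the consensus problem for such
agents. Lin, Ren, Yang and Gui \cite{main} then gave two optimization
algorithms, the second of which also respects nonuniform position
constraints. Their Theorem~1 is proved through products of $2n\times2n$
stochastic matrices, and the key bound on these products is referred to
\cite{lrg}. Their Theorem~2 has a separate proof, given as a sketch, which
combines a construction of similar triangles with adaptations of four results
of \cite{lrs}. Nonnegative matrices also underlie the later treatment of
nonconvex input constraints in \cite{ssh}. We know of no other proof of the
two theorems.

In this note, we derive both theorems from one elementary argument. First,
the projection of a position is replaced by a projection onto a dilated set,
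after which the dynamics consist of convex combinations and a gradient term.
Second, we take a limit of the trajectory over a window of fixed length. If
disagreement persisted, some final state would lie on the boundary of a ball
enclosing the whole window, and this forces all initial states to coincide.
Third, consensus makes the velocity constraints inactive, and a sum of
squared distances yields optimality. The two theorems then differ only in the
reason why the positions and the optimal set are bounded.

Several ingredients come from earlier work. The variable $z_i$ below, the
idea of the boundedness proof and the comparison of the stepsizes are taken
from \cite{main,unb}. Proving consensus by compactness and nested convex sets
goes back at least to \cite{moreau,lorenz}, and distances to the common
feasible set or to one of its points are used for unbalanced networks in
\cite{lr,pcc}. The sum of squared distances is used in \cite{nop,wr}, and the
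last step of Lemma~\ref{opt} is the classical one for subgradient methods
\cite{shor}. A close relative of Lemma~\ref{dil} is the projection inequality
for an extrapolated heavy-ball iterate in \cite{tao}. The contribution here
is the representation in Lemma~\ref{form} and the one-window argument of
Lemma~\ref{cons}, which handles the scaling, the projections and the gradient
terms together. Only the textbook facts listed next are used without proof.

\section{Preliminaries}
This section collects the notation and the facts on convexity that are
needed. Let $\I=\{1,\dots,n\}$. At time $k$ the directed graph
$\mathcal G(k)$ on $\I$ has weights $a_{ij}(k)\ge\mu_c$ if $(j,i)$ is an
edge, meaning that $i$ receives from $j$, and $a_{ij}(k)=0$ otherwise. Here
$\mu_c>0$ is a constant and there are no loops. The norm is Euclidean, and
$P_Y$ is the projection onto a nonempty closed convex set $Y$.

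\begin{itemize}
\item[(F1)] $\|P_Y(x)-s\|^2+\|x-P_Y(x)\|^2\le\|x-s\|^2$ for all $x\in\R^m$
and $s\in Y$.
\item[(F2)] If a convex combination of points of a closed ball lies on its
boundary, then it equals every point that has positive weight in it.
\item[(F3)] A differentiable convex function on $\R^m$ has a continuous
gradient. If its set of minimizers is nonempty and bounded, then all its
sublevel sets are bounded \cite[Corollaries 25.5.1 and 8.7.1]{rock}.
\end{itemize}

\begin{lemma}\label{dil}
Let $Y$ be closed and convex, $r\in Y$, $z\in\R^m$ and $0<\lambda\le1$. There
is a point $\hat z$ such that
\[
P_Y[(1-\lambda)r+\lambda z]=(1-\lambda)r+\lambda\hat z
\]
and $\|\hat z-s\|^2+\|z-\hat z\|^2\le\|z-s\|^2$ for all $s\in Y$.
\end{lemma}
\begin{proof}
The affine bijection $\Phi(x)=(1-\lambda)r+\lambda x$ multiplies all
distances by $\lambda$. Hence $K=\Phi^{-1}(Y)$ is closed and convex, and
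$P_Y(\Phi(z))=\Phi(P_K(z))$. By convexity $\Phi(Y)\subseteq Y$, that is,
$Y\subseteq K$. Take $\hat z=P_K(z)$ and apply (F1) to $K$.
\end{proof}

\section{Model}
The system of \cite{main} consists of $n$ agents with positions $r_i$,
velocities $v_i$ and inputs $u_i$ in $\R^m$. With sampling period $T>0$,
\begin{equation}\label{model}
\begin{aligned}
r_i(k+1)&=P_{H_i}[r_i(k)+Tv_i(k)],& r_i(0)&\in H_i,\\
v_i(k+1)&=u_i(k),& v_i(0)&\in V_i.
\end{aligned}
\end{equation}
The position constraint sets $H_i$ are closed and convex, and
$H=\bigcap_iH_i$ is nonempty. The case without position constraints is
$H_i=\R^m$. The velocity constraint sets $V_i$ may be nonconvex.

\begin{assumption}\label{aV}
Each $V_i$ is compact and contains the ball $\{x:\|x\|\le\rho\}$ for some
$\rho>0$.
\end{assumption}

The constraint operator of \cite{lrg,main} is $\mathrm S_{V_i}(x)=\sigma x$,
where $\sigma$ is the largest number in $[0,1]$ for which the segment from
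$0$ to $\sigma x$ lies in $V_i$. Thus $\sigma=1$ if $x=0$, and otherwise
\begin{equation}\label{sig}
\min\{1,\rho/\|x\|\}\le\sigma\le1.
\end{equation}
In \cite{main}, $V_i$ is compact, contains $0$ and satisfies
$\inf_{x\notin V_i}\|\mathrm S_{V_i}(x)\|>0$. This implies
Assumption~\ref{aV}, because $\|x\|\ge\|\mathrm S_{V_i}(x)\|$.

\section{Problem Formulation and Algorithm}
Agent $i$ holds a differentiable convex function $f_i:\R^m\to\R$, and the
team problem is
\begin{equation}\label{prob}
\text{minimize } F(s)=\sum_{i=1}^nf_i(s)\quad\text{subject to } s\in H.
\end{equation}
Let $X$ be its optimal set and $F^*$ its optimal value. We say that the
agents \emph{reach a consensus and solve} \eqref{prob} if, for all $i,j$,
\[
r_i(k)-r_j(k)\to0,\quad v_i(k)\to0,\quad \operatorname{dist}(r_i(k),X)\to0.
\]
In both theorems $X$ is compact, so this gives $F(r_i(k))\to F^*$ and hence
the conclusion established in \cite{main}.

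\begin{assumption}\label{af}
Each set $\{x:\nabla f_i(x)=0\}$, which is the set of minimizers of $f_i$, is
nonempty and bounded.
\end{assumption}

From now on we often omit the argument $k$ and write $x^+$ for $x(k+1)$. For
a constant $\kappa\in(0,1]$, gains $p_i=p_i(k)$ and $y_i(0)>0$, consider the
algorithm
\begin{equation}\label{alg}
\begin{aligned}
y_i^+&=y_i+T\arctan(e^{\|r_i\|}),\qquad \alpha_i=1/\sqrt{y_i},\\
q_i&=(1-p_iT)v_i+\tfrac{\kappa p_iT}{2}\textstyle\sum_ja_{ij}(r_j-r_i),\\
w_i&=r_i+Tv_i+\tfrac{2}{p_i}q_i,\\
u_i&=\mathrm S_{V_i}\big(q_i-\tfrac{p_i}{2}g_i\big).
\end{aligned}
\end{equation}
Here $g_i=\alpha_i\nabla f_i(w_i)$ if the following switching tests are
passed, and $g_i=0$ otherwise:
\begin{itemize}
\item[(S1)] $\alpha_i\|\nabla f_i(w_i)\|^2\le1$;
\item[(S2)] $\mathrm S_{V_i}$ leaves
$q_i-\frac{p_i}{2}\alpha_i\nabla f_i(w_i)$ unchanged.
\end{itemize}
For $\kappa=1$ this is the first algorithm of \cite{main}, where $p_ig_i/2$
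is denoted by $\theta_i$. The second one is identified in
Section~\ref{ext}.

Let $\sigma_i\in(0,1]$ be the factor applied by $\mathrm S_{V_i}$ in
\eqref{alg}. By (S2), $g_i\ne0$ implies $\sigma_i=1$. The increments of $y_i$
lie in $[\pi T/4,\pi T/2]$, so $\alpha_i$ decreases to $0$ and
$\sum_k\alpha_i(k)=\infty$.

\section{Stability analysis}
Lemma~\ref{form} rewrites one step of the system, and Lemma~\ref{bdd} bounds
the positions when $H_i=\R^m$. Lemmas~\ref{cons} and~\ref{opt} prove
consensus and optimality for bounded trajectories, and Theorem~\ref{t1}
combines these facts. Lemmas~\ref{form}, \ref{cons} and~\ref{opt} allow
general sets $H_i$ and hold whether or not the test (S1) is imposed.

\begin{assumption}\label{ap}
For all $i$ and $k$,
\[
2\sup_l\textstyle\sum_ja_{ij}(l)<p_i(k)\le p_i(k+1)<1/T,
\]
and $p_i(k+1)=p_i(k)$ whenever $\sigma_i(k)=1$.
\end{assumption}

Assumption~3 of \cite{main} imposes the same outer bounds together with the
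rule $1-p_i^+T=\sigma_i(1-p_iT)$. It therefore implies Assumption~\ref{ap}.

Define
\begin{gather*}
z_i=r_i+\tfrac{2}{p_i}v_i,\qquad \hat w_i=r_i^++\tfrac{2}{p_i}q_i,\qquad
\tau_i=\sigma_ip_i/p_i^+,\\
\lambda_i=p_iT/2,\qquad c_{ij}=\kappa Ta_{ij},\qquad
c_i=\textstyle\sum_jc_{ij}.
\end{gather*}
Under Assumption~\ref{ap}, $\lambda_i<1/2$ and $\lambda_i-c_i$ is bounded
below by a positive constant. Also $p_i(0)T\sigma_i\le\tau_i\le1$, and
$\tau_i=1$ when $\sigma_i=1$.

\begin{lemma}\label{form}
Under Assumptions~\ref{aV} and~\ref{ap}, there are points
$\hat z_i=\hat z_i(k)$ such that
\begin{align}
r_i^+&=(1-\lambda_i)r_i+\lambda_i\hat z_i,\label{R}\\
\hat w_i&=(1-2\lambda_i)z_i+\lambda_i\hat z_i+(\lambda_i-c_i)r_i
 +\textstyle\sum_jc_{ij}r_j,\label{W}\\
z_i^+&=(1-\tau_i)r_i^++\tau_i\hat w_i-g_i,\label{Z}
\end{align}
and, for all $s\in H$,
\begin{equation}\label{P}
\|\hat z_i-s\|^2+\|z_i-\hat z_i\|^2\le\|z_i-s\|^2.
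\end{equation}
Apart from $g_i$, the right sides of \eqref{R}--\eqref{Z} are convex
combinations.
\end{lemma}
\begin{proof}
Since $r_i\in H_i$ and $r_i+Tv_i=(1-\lambda_i)r_i+\lambda_iz_i$,
Lemma~\ref{dil} gives \eqref{R} and \eqref{P}. Adding
\[
\tfrac{2}{p_i}q_i=(1-2\lambda_i)(z_i-r_i)+\textstyle\sum_jc_{ij}(r_j-r_i)
\]
to \eqref{R} gives \eqref{W}. Finally,
\[
z_i^+=r_i^++\tfrac{2\sigma_i}{p_i^+}\big(q_i-\tfrac{p_i}{2}g_i\big)
=r_i^++\tau_i(\hat w_i-r_i^+-g_i).
\]
This is \eqref{Z}, because $\tau_i=1$ whenever $g_i\neq0$. In each of
\eqref{R}--\eqref{Z} the weights are nonnegative and sum to one.
\end{proof}

\begin{lemma}\label{bdd}
Let $H_i=\R^m$ for all $i$, and let both tests be imposed. Under
Assumptions~\ref{aV}--\ref{ap}, the positions are bounded.
\end{lemma}
\begin{proof}
Here $\hat z_i=z_i$ and $\hat w_i=w_i$. Let
$M=\max_i\{\|r_i\|,\|z_i\|\}$. By Lemma~\ref{form}, $r_i^+$ and $w_i$ have
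norm at most $M$, and so does $z_i^+$ if $g_i=0$. If $g_i\ne0$, then
$z_i^+=w_i-g_i$, and (S1) gives $\|g_i\|^2\le\alpha_i$. By convexity of
$f_i$,
\[
\|z_i^+\|^2\le\|w_i\|^2-2\alpha_i\big[f_i(w_i)-f_i(0)-\tfrac12\big].
\]
So either $\|z_i^+\|\le M$, or $w_i$ lies in the set
$\{f_i\le f_i(0)+\frac12\}$, which is bounded by (F3). In the latter case
$\|z_i^+\|\le\|w_i\|+\sqrt{\alpha_i(0)}\le C$ for a constant $C$ independent
of $i$ and $k$. Hence $M^+\le\max\{M,C\}$.
\end{proof}

\begin{assumption}\label{aG}
There is an integer $B\ge1$ such that the union of any $B$ consecutive graphs
$\mathcal G(k)$ is strongly connected.
\end{assumption}

In \cite{main}, time is divided into intervals of length at most $\eta$, each
with a strongly connected union. Assumption~\ref{aG} then holds with
$B=2\eta$.

We measure disagreement by the radius of the smallest ball that is centered
in $H$ and contains all the states:
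\[
D=\min_{s\in H}\max_i\{\|r_i-s\|,\|z_i-s\|\}.
\]
This is a continuous function of the $2n$ points $r_i,z_i$.

\begin{lemma}\label{cons}
Under Assumptions~\ref{aV}, \ref{ap} and~\ref{aG}, if the positions are
bounded, then $D(k)\to0$.
\end{lemma}
\begin{proof}
The velocities lie in the bounded sets $V_i$. Hence $z_i$, $\hat z_i$, $q_i$,
$w_i$, $\hat w_i$ and $\nabla f_i(w_i)$ are bounded. It follows that
$g_i\to0$ and, by \eqref{sig}, that $\sigma_i$ and $\tau_i$ are bounded away
from zero.

Put $N=n(B+1)$ and choose $k_l\to\infty$ with
$D(k_l+N)\to\limsup_kD(k)$. Pass to a subsequence such that, for each
$t=0,\dots,N$, the edge set of $\mathcal G(k_l+t)$ does not depend on $l$,
and all vectors and weights of Lemma~\ref{form} at time $k_l+t$ converge.
Denote the limits by $r_i[t]$, $z_i[t]$ and so on. They satisfy
\eqref{R}--\eqref{P} with $g_i=0$, and $r_i[t]\in H_i$. The limiting weights
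$\tau_i$, $\lambda_i$, $1-\lambda_i$ and $\lambda_i-c_i$ are positive, as is
$c_{ij}$ on every edge. Moreover,
\[
D[0]\le\limsup_kD(k)=D[N].
\]

Let $\Omega$ be a closed ball of radius $D[0]$, centered at some $s\in H$,
that contains all $r_i[0]$ and $z_i[0]$. By \eqref{R}--\eqref{P} and
induction, it contains all $r_i[t]$, $z_i[t]$, $\hat z_i[t]$ and
$\hat w_i[t]$. Hence $D[N]=D[0]$, and one of the points $r_i[N],z_i[N]$ lies
on the boundary of $\Omega$. Call this point $\xi$, and let
\[
\I_t=\{i: r_i[t]=\xi\ \text{ or }\ z_i[t]=\xi\},
\]
so that $\I_N\ne\emptyset$. These sets have two properties.

(a) \emph{If $i\in\I_{t+1}$, then $r_i[t]=z_i[t]=\xi$. In particular,
$\I_{t+1}\subseteq\I_t$.} Indeed, by (F2) and \eqref{Z}, $z_i[t+1]=\xi$
implies $\hat w_i[t]=\xi$. So one of the combinations \eqref{R} and \eqref{W}
equals $\xi$. Both give positive weight to $r_i[t]$ and $\hat z_i[t]$, which
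therefore equal $\xi$. Since $\|z_i[t]-s\|\le\|\xi-s\|$, \eqref{P} then
forces $z_i[t]=\xi$.

(b) \emph{If $i\in\I_{t+2}$ and $(j,i)$ is an edge at time $t$, then
$j\in\I_t$.} Indeed, (a) gives $z_i[t+1]=\xi$, so $\hat w_i[t]=\xi$, and (F2)
applied to \eqref{W} gives $r_j[t]=\xi$.

If $\I_{t+B+1}\ne\I$, then by Assumption~\ref{aG} an edge enters this
nonempty set from outside at one of the times $t,\dots,t+B-1$. By (a) and
(b), $\I_t$ is then strictly larger than $\I_{t+B+1}$. Going back from $N$ in
$n-1$ steps of length $B+1$ gives $\I_{B+1}=\I$, and hence $\I_1=\I$. By (a),
$r_i[0]=z_i[0]=\xi$ for every $i$. Thus $\xi$ belongs to every $H_i$, so
$D[0]=0$. Therefore $\limsup_kD(k)=D[N]=0$.
\end{proof}

\begin{assumption}\label{aB}
For all $i$ and $k$, $\sum_ja_{ij}(k)=\sum_ja_{ji}(k)$.
\end{assumption}

This balance condition is used only after the velocity constraints have
stopped acting.

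\begin{lemma}\label{opt}
Under Assumptions~\ref{aV} and \ref{ap}--\ref{aB}, if the positions are
bounded and $X$ is nonempty and compact, then the agents reach a consensus
and solve \eqref{prob}.
\end{lemma}
\begin{proof}
By \eqref{W} and \eqref{P}, the points $r_i$, $z_i$ and $\hat w_i$ lie within
$2D$ of $r_1$. Lemma~\ref{cons} thus gives $v_i\to0$, $q_i\to0$,
$w_i-r_1\to0$ and $\hat w_i-r_1\to0$. The gradients $\nabla f_i(w_i)$ are
bounded and $\alpha_i\to0$, so by \eqref{sig} both tests are passed for all
large $k$. From then on $\tau_i=1$, $g_i=\alpha_i\nabla f_i(w_i)$ and
$z_i^+=\hat w_i-g_i$.

The increments of $y_i-y_1$ tend to zero, so $y_i-y_1=o(k)$, whereas
$y_1\ge\pi Tk/4$. Hence $\alpha_i/\alpha_1\to1$. As $\nabla f_i$ is uniformly
continuous on bounded sets,
\begin{equation}\label{G}
g_i=\alpha_1[\nabla f_i(r_1)+o(1)].
\end{equation}

Consider the Lyapunov function
\[
U=\min_{s\in X}\sum_{i}\big(\|r_i-s\|^2+\|z_i-s\|^2\big),
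\]
and let $s=s(k)\in X$ attain the minimum. Applying the convexity of
$\|\cdot-s\|^2$ to \eqref{R} and \eqref{W}, and then using \eqref{P}, we get
\begin{multline*}
\|r_i^+-s\|^2+\|\hat w_i-s\|^2\le\|r_i-s\|^2+\|z_i-s\|^2\\
+\textstyle\sum_jc_{ij}\big(\|r_j-s\|^2-\|r_i-s\|^2\big).
\end{multline*}
By Assumption~\ref{aB}, the last terms cancel on summing over $i$. Since
$s(k)$ is bounded, \eqref{G} and the convexity of $F$ give, for large $k$,
\begin{align}
U^+&\le U-2\textstyle\sum_ig_i^{\top}(\hat w_i-s)+\sum_i\|g_i\|^2\notag\\
&=U-2\alpha_1\big[\nabla F(r_1)^{\top}(r_1-s)+o(1)\big]\notag\\
&\le U-2\alpha_1\Delta,\label{U}
\end{align}
where $\Delta(k)=F(r_1(k))-F^*+o(1)$ is bounded.

Fix $\epsilon>0$. There is a $\delta>0$ such that, for all large $k$,
$U(k)\ge\epsilon$ implies $\Delta(k)\ge\delta$. Otherwise, along some
subsequence, $U\ge\epsilon$, $\limsup\Delta\le0$, and $r_1$ tends to a point
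$\bar s$. Then $F(\bar s)\le F^*$. By Lemma~\ref{cons}, $\bar s\in H$ and all
$r_i,z_i$ tend to $\bar s$ along the subsequence. So $\bar s\in X$ and
$U\to0$ along it, a contradiction.

Since $\sum_k\alpha_1(k)=\infty$ and $U\ge0$, \eqref{U} shows that
$U(k)<\epsilon$ infinitely often. For large $k$, it also shows that $U$ does
not increase when $U\ge\epsilon$, and that it never increases by more than
$\epsilon$ in one step. Hence $U<2\epsilon$ from some time on. Thus $U\to0$,
and $\operatorname{dist}(r_i,X)\to0$ for all $i$.
\end{proof}

\begin{theorem}\label{t1}
Let $H_i=\R^m$ for all $i$, and let Assumptions~\ref{aV}--\ref{aB} hold. Then
the agents \eqref{model} under the algorithm \eqref{alg}, with both tests,
reach a consensus and solve \eqref{prob}.
\end{theorem}
\begin{proof}
By Assumption~\ref{af} and (F3), each $f_i$ is bounded below and has bounded
sublevel sets. Hence $F$ has compact sublevel sets, and $X$ is nonempty and
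compact. Apply Lemmas~\ref{bdd} and~\ref{opt}.
\end{proof}

\begin{remark}
With $\kappa=1$ and the gain rule stated after Assumption~\ref{ap}, this is
Theorem~1 of \cite{main}. Lemma~\ref{cons} takes the place of the transition
matrices, the column bound and the perturbed contraction estimates in
\cite[Lemmas 6, 8 and 9]{main}. No rate of consensus is needed, because in
\eqref{U} every consensus error is multiplied by the stepsize. For
Theorem~\ref{t1} alone, one may skip Lemma~\ref{dil} and read $\hat z_i=z_i$
and $\hat w_i=w_i$ throughout.
\end{remark}

\section{Extension to nonuniform convex position constraints}\label{ext}
Now let the sets $H_i$ be bounded. The second algorithm of \cite{main} is
\eqref{alg} with $\kappa=1/2$, with constant gains satisfying
$2\sup_l\sum_ja_{ij}(l)<p_i<1/T$, and with (S2) as the only test. Such gains
satisfy Assumption~\ref{ap}, so the preceding lemmas already cover this case.

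\begin{theorem}\label{t2}
Let the sets $H_i$ be compact and convex with $H\neq\emptyset$, and let
Assumptions~\ref{aV} and \ref{ap}--\ref{aB} hold. Then the agents
\eqref{model} under the algorithm \eqref{alg}, with or without the test
{\rm(S1)}, reach a consensus and solve \eqref{prob}.
\end{theorem}
\begin{proof}
The positions are bounded because $r_i(k)\in H_i$. The set $X$ is nonempty
and compact because $F$ is continuous and $H$ is nonempty and compact. Apply
Lemma~\ref{opt}.
\end{proof}

\begin{remark}
Theorem~\ref{t2} contains Theorem~2 of \cite{main}. (The statement there
refers to the equation number of the unconstrained problem, but its proof
concerns the constrained problem \eqref{prob}.) The interior point of $H$
required by \cite[Assumption 6]{main} is not needed. For single integrators,
$H\neq\emptyset$ was already known to suffice \cite{unb}. The added
difficulty for double integrators is that projecting $r_i$ shifts $z_i$ by
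the same vector. Lemma~\ref{dil} writes this shift as
$\lambda_i(\hat z_i-z_i)$, so that it only transfers the weight $\lambda_i$
from $z_i$ to a point at least as close to every point of $H$.
\end{remark}

\section{An Example}
Take two agents in $\R^2$ with $T=0.2$, $a_{12}=a_{21}=0.5$, $p_1=p_2=1.5$
and $\kappa=1/2$. Let both $V_i$ be the nonconvex cross
$([-2,2]\times[-1,1])\cup([-1,1]\times[-2,2])$, and let
\begin{align*}
H_1&=[-1,0]\times[-2,2],& f_1(s)&=\|s-(-3,0)\|^2,\\
H_2&=[0,1]\times[-1,3],& f_2(s)&=\|s-(1,2)\|^2.
\end{align*}
The agents can meet only on the segment $H=\{0\}\times[-1,2]$, which has no
interior point, so Theorem~2 of \cite{main} does not apply. Since
$F(s)=2\|s-(-1,1)\|^2+10$, the optimal set is $X=\{(0,1)\}$. By
Theorem~\ref{t2}, both positions converge to $(0,1)$ from every admissible
initial state.

\section{Conclusions}
The two convergence theorems of \cite{main} were proved by one self-contained
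argument. A dilation turned the position projection into part of a convex
combination, an extreme point of an enclosing ball gave consensus, and a sum
of squared distances gave optimality. The proof covers any gain rule
satisfying Assumption~\ref{ap} and does not require the feasible set to have
an interior point.

\begin{thebibliography}{99}

\bibitem{nop} A. Nedi\'c, A. Ozdaglar and P. A. Parrilo, ``Constrained
consensus and optimization in multi-agent networks,'' IEEE Transactions on
Automatic Control, vol. 55, no. 4, pp. 922--938, 2010.

\bibitem{lrs} P. Lin, W. Ren and Y. Song, ``Distributed multi-agent
optimization subject to nonidentical constraints and communication delays,''
Automatica, vol. 65, pp. 120--131, 2016.

\bibitem{wr} P. Wang and W. Ren, ``Distributed subgradient-based multi-agent
optimization with more general step sizes,'' arXiv:1602.00048, 2016.

\bibitem{lrf} P. Lin, W. Ren and J. A. Farrell, ``Distributed continuous-time
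optimization: nonuniform gradient gains, finite-time convergence, and convex
constraint set,'' IEEE Transactions on Automatic Control, vol. 62, no. 5,
pp. 2239--2253, 2017.

\bibitem{unb} P. Lin, W. Ren, C. Yang and W. Gui, ``Distributed
continuous-time and discrete-time optimization with nonuniform unbounded
convex constraint sets and nonuniform stepsizes,'' IEEE Transactions on
Automatic Control, 2019, arXiv:1703.08898.

\bibitem{lrg} P. Lin, W. Ren and H. Gao, ``Distributed velocity-constrained
consensus of discrete-time multi-agent systems with nonconvex constraints,
switching topologies, and delays,'' IEEE Transactions on Automatic Control,
vol. 62, no. 11, pp. 5788--5794, 2017.

\bibitem{main} P. Lin, W. Ren, C. Yang and W. Gui, ``Distributed optimization
with nonconvex velocity constraints, nonuniform position constraints and
nonuniform stepsizes,'' IEEE Transactions on Automatic Control, 2019,
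arXiv:1906.05982.

\bibitem{ssh} X.-Y. Shen, S. Su and H.-L. Hou, ``Distributed optimization for
discrete-time multiagent systems with nonconvex control input constraints and
switching topologies,'' Chinese Physics B, vol. 30, no. 12, 120507, 2021.

\bibitem{moreau} L. Moreau, ``Stability of multiagent systems with
time-dependent communication links,'' IEEE Transactions on Automatic Control,
vol. 50, no. 2, pp. 169--182, 2005.

\bibitem{lorenz} J. Lorenz and D. A. Lorenz, ``On conditions for convergence
to consensus,'' arXiv:0803.2211, 2008.

\bibitem{lr} P. Lin and W. Ren, ``Constrained consensus in unbalanced
networks with communication delays,'' IEEE Transactions on Automatic Control,
vol. 59, no. 3, pp. 775--781, 2014.

\bibitem{pcc} A. V. Proskurnikov, G. Calafiore and M. Cao, ``Recurrent
averaging inequalities in multi-agent control and social dynamics modeling,''
arXiv:1910.14465, 2019.

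\bibitem{shor} N. Z. Shor, Minimization Methods for Non-Differentiable
Functions. Berlin: Springer-Verlag, 1985.

\bibitem{tao} W. Tao, S. Long, G. Wu and Q. Tao, ``The role of momentum
parameters in the optimal convergence of adaptive Polyak's heavy-ball
methods,'' International Conference on Learning Representations, 2021,
arXiv:2102.07314.

\bibitem{rock} R. T. Rockafellar, Convex Analysis. Princeton, NJ: Princeton
University Press, 1970.

\end{thebibliography}
\end{document}
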